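# Gradient steps are the best dimension-free contraction for strongly monotone variational inequalities, even among randomized, parallel and higher-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projection methods for bilevel variational inequalities combine a slow contraction, the gradient step, with a fast extragradient-type mapping that is only quasi-nonexpansive. We determine how strongly any method can contract. Let $G$ range over the $\beta$-strongly monotone, $L$-Lipschitz mappings of an infinite-dimensional separable Hilbert space. Consider a randomized method that works in $m$ rounds, learns all derivatives of $G$ at boundedly many points per round, and stays at the solution when started there. Its worst-case Lipschitz constant with respect to the starting point, measured in Wasserstein distance, is at least $(1-\beta^2/L^2)^{m/2}$. For gradient mappings the bound is $((L-\beta)/(L+\beta))^m$. Both values are attained by $m$ gradient steps. The same inequality shows that randomization, parallel queries and higher derivatives cannot prevent exponential worst-case instability in methods with dimension-free accelerated rates. High dimension is necessary for these results.

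**Keywords:** Variational inequality, bilevel, contraction, quasi-nonexpansive, randomized method, Wasserstein distance, lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real separable Hilbert space $H$. The problem $VI(C,G)$ asks for $x^*\in C$ with
$$\langle G(x^*),x-x^*\rangle\ge0\qquad\forall x\in C.$$
In the bilevel problem $BVI(C,G,F)$, the set $C$ is replaced by the solution set of $VI(C,F)$.

The method of [1] for the bilevel problem composes two mappings. The first is $I-\tau G$, where $G$ is $\beta$-strongly monotone and $L$-Lipschitz. It contracts the distance between any two points, but halving that distance takes order $\kappa^2$ steps, where $\kappa=L/\beta$. The second is a half-space version of the extragradient step. On a strongly monotone problem, extragradient steps halve the error in order $\kappa$ steps. However, they only control the distance to the solution.

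Can one mapping have both advantages? It would give fast methods that are also stable under changes of the starting point. Randomization is a natural candidate, since random smoothing does produce such a mapping in every fixed dimension (Proposition 3.1). Parallel evaluations and Newton-type corrections are two others.

We show that, for guarantees independent of the dimension, these devices do not improve the contraction factor of the gradient step at all. This holds even if the method may couple its two runs in any way it likes. We also bound from below the instability that faster convergence forces. The lower bounds already hold for $C=H$ and $F=0$, so they apply to any method of this kind for the bilevel problem.

## 2. Research overview

The contraction $I-\tau G$ goes back to Zarantonello [18], and it drives Yamada's hybrid steepest descent method [17]. The extragradient method is due to Korpelevich [10], and its linear convergence was studied by Tseng [15].

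The closest instability results concern particular methods. Gorbunov, Loizou and Gidel [7] showed that the extragradient mapping can be expansive. Attia and Koren [2] showed that Nesterov's method is exponentially sensitive to its starting point, by letting the Hessian change along the trajectory. They asked whether some other accelerated method is polynomially stable. For uniform stability with respect to a data sample, they later gave a positive answer up to logarithmic factors [3]. For dimension-free stability with respect to the starting point, Corollary 3.2 gives a negative answer, even for randomized higher-order methods.

Gradient descent is known to have the best convergence rate on larger classes, in which the defining inequalities only compare a point with the solution. See Lessard and Seiler [11] and Guille-Escuret et al. [8]. On the classes considered here faster convergence is possible, so those results do not determine the best contraction factor.

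Several tools below are borrowed:

- polynomial lower bounds for linear problems, from Nemirovsky [12];
- random rotations of mappings that are flat in unexplored directions, from [16, 5, 6];
- logarithmically slow cutoffs, as in John's slowly varying rotations [9];
- the two-constants argument [14], used for polynomials with bounded coefficients in [4].

The main step here is Lemma 3.4. It places two slightly rotated copies of one problem inside a single mapping, so that two nearby starting points each see only their own copy.

## 3. Research content

**Definition 3.1.** Let $0<\beta<L$ and $\kappa=L/\beta$. The class $\mathcal M$ consists of the $\beta$-strongly monotone, $L$-Lipschitz mappings $G:H\to H$. The class $\mathcal P$ consists of the gradients in $\mathcal M$, each given with a potential. The zero of $G$ is denoted by $x^*$. Put
$$\rho=\sqrt{1-\kappa^{-2}}\ \text{ for }\mathcal M,\qquad \rho=\frac{\kappa-1}{\kappa+1}\ \text{ for }\mathcal P,$$
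and define $\omega_0>0$ by $\cosh\omega_0=1/\rho$. Thus $\omega_0=\operatorname{artanh}\kappa^{-1}$ for $\mathcal M$ and $\omega_0=2\operatorname{artanh}\kappa^{-1/2}$ for $\mathcal P$.

**Definition 3.2.** For random vectors $X,X'$, the Wasserstein distance $W_1(X,X')$ is the infimum of $\mathbb E\|X-X'\|$ over all couplings of their laws.

### 3.1. Algorithm 1 (the general $m$-round scheme)

**Initialization:** Receive $x\in H$ and draw a random seed. Set $i=1$.

**Step 1:** Choose at most $M$ points of $H$.

**Step 2:** At each of them, learn $G$ and all its derivatives. For the class $\mathcal P$, also learn the potential. If $i<m$, increase $i$ by one and return to Step 1.

**Step 3:** Output a point $T_Gx$.

All choices are arbitrary measurable functions of $x$, the seed and the earlier answers.

**Definition 3.3.** A pair $(K,\theta)$ of positive numbers is *attainable in $m$ rounds* if there is an $M$ with the following property. For every $d$ there are a space $H$ of dimension at least $d$, a scheme on $H$ and a constant $c_0<\infty$ such that
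$$W_1(T_Gx,T_Gx')\le K\|x-x'\|,\tag{3.1}$$
$$\mathbb E\|T_Gx-x^*\|\le\theta\|x-x^*\|+c_0\tag{3.2}$$
for all $x,x'\in H$ and all $C^\infty$ members $G$ of the class.

A single scheme on an infinite-dimensional space is enough for attainability. If $T_Gx^*=x^*$, then (3.1) implies (3.2) with $\theta=K$. No bounds on higher derivatives of $G$ are assumed.

**Conventions.** Fix $\beta<\beta'<L'<L$. For $\mathcal M$ put $t_\pm=\beta'\pm \mathrm i\sqrt{L'^2-\beta'^2}$. For $\mathcal P$ put $t_-=\beta'$ and $t_+=L'$. Let
$$\lambda=\tfrac12(t_-+t_+),\qquad \mathcal I=[t_-,t_+]\subset\mathbb C,\qquad \Sigma=\{t_-,t_+\}^m.$$
Let $\mathcal B$ denote the linear operators $B$, on any Hilbert space, for which $\lambda I+B$ is $\beta'$-strongly monotone and has norm at most $L'$. For $\mathcal P$ we also require $B$ to be symmetric. This family is convex and contains $0$. It is closed under direct sums, isometric embeddings and orthogonal compressions $B\mapsto\Pi B\Pi$.

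A *field* is a smooth mapping $N$ of a space into itself, together with a scalar function $f$. For $\mathcal P$ we require $N=\nabla f$. For $\mathcal M$ we always take $f=0$. Equality of fields includes equality of their scalars. For $\mathcal P$, the field $Bz+b$ has scalar $\frac12\langle Bz,z\rangle+\langle b,z\rangle$. For a smooth real function $\gamma$, define the field
$$\gamma\bullet N=\gamma N+f\nabla\gamma,\qquad\text{with scalar }\gamma f.$$

Let $N$ be a field on a Euclidean space $E$.

- $N$ *lives on* a subspace $V$ near $z$ if it coincides near $z$ with $\Pi_VN'\Pi_V$ for some field $N'$, with scalar $f'\circ\Pi_V$. If $z\in V$, one may take $N'=N$.
- $N$ is *adapted* to subspaces $V_0\subset\dots\subset V_m$ if it lives on $V_{i+1}$ near every point of $V_i$, for $i<m$.
- $N$ is *$\eta$-tame* if $|f|$, $\|N\|$ and $\operatorname{dist}(DN,\mathcal B)$ are at most $\eta$ on the ball $\|z\|\le2$.

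Fix a smooth nonincreasing function $\chi_0$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a linear isometry $U:E\to H$, set
$$G_U[N](q)=\lambda q+\chi_0(\|q\|)\bullet\big(UN(U^*q)\big).$$
If $N$ is $\eta$-tame, then $DG_U[N]-\lambda I$ is within $O(\eta)$ of $\mathcal B$ everywhere. Hence there is $\eta_0>0$, independent of $E$ and $H$, such that $G_U[N]$ belongs to the class whenever $N$ is $\eta_0$-tame.

We need three preparatory lemmas.

**Lemma 3.1.** For every $\eta>0$ there are $\Gamma>1$ and a smooth nonincreasing $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[\Gamma,\infty)$, with the following property. Let $\psi\ge0$ with $\psi^2$ smooth, let $r>0$, and let $\gamma$ be $\chi(\psi/r)$ or $1-\chi(\psi/r)$. Suppose that wherever $r\le\psi\le\Gamma r$,
$$\|\nabla\psi\|\le c,\qquad \|D^2\psi\|\le c/\psi,\qquad \|N\|\le c\psi,\qquad |f|\le c\psi^2 .$$
Then, with $c'$ depending only on $c$,
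$$\|\gamma\bullet N-\gamma N\|\le c'\eta\psi,\qquad \|D(\gamma\bullet N)-\gamma DN\|\le c'\eta .$$

*Proof.* Take $\chi(u)=\chi_0(1+\log u/\log\Gamma)$. For large $\Gamma$ we have $|u\chi'|+|u^2\chi''|\le\eta$. Hence $\|\nabla\gamma\|=O(\eta/\psi)$ and $\|D^2\gamma\|=O(\eta/\psi^2)$. The two differences in the statement are $f\nabla\gamma$ and $N\otimes\nabla\gamma+\nabla\gamma\otimes\nabla f+fD^2\gamma$. ∎

Let $N$ be adapted to $V_0\subset\dots\subset V_m\subset E$, let $z_0\in V_0$, and put
$$Z=\{z\in V_{m-1}:\|z\|\le2\}.$$
For a Euclidean space $Y$, extend $N$ to $E\oplus Y$ by $N_0=N\circ\Pi_E$. Let $U$ be a uniformly random isometry from $E\oplus Y$ into a fixed $d$-dimensional subspace of $H$. The *truncated run* starts at $Uz_0$ and answers round $i$ using $G_U[\Pi_{V_i}N_0\Pi_{V_i}]$. Its output $T^\circ$ depends only on the seed and on $U|_{V_m}$.

**Lemma 3.2** (cf. [16, 5, 6]). Suppose that a field $\widehat N$ on $E\oplus Y$ coincides with $N_0$ near $Z$. With probability tending to $1$ as $d\to\infty$, the run on $G_U[\widehat N]$ from $Uz_0$ outputs $T^\circ$, and
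$$\operatorname{dist}(U^*T^\circ,V_m)\le d^{-1/4}\|T^\circ\|.$$

*Proof.* Let $n_0=\dim(E\oplus Y)$. A point $q$ chosen in round $i$ of the truncated run depends only on the seed and on $U|_{V_{i-1}}$. The same holds for $q=T^\circ$ with $i=m+1$. Conditionally on these data,
$$\mathbb E\operatorname{dist}(U^*q,V_{i-1})^2\le \frac{n_0\|q\|^2}{d-n_0}.$$
By Markov's inequality, with probability tending to $1$, each of these at most $mM+1$ distances is at most $d^{-1/4}\|q\|$.

Work on this event. If $\|q\|>2$, the true and truncated mappings both equal $\lambda I$ near $q$. Otherwise $U^*q$ is within $2d^{-1/4}$ of the compact set $V_{i-1}\cap Z$. Near that set $\widehat N=\Pi_{V_i}N_0\Pi_{V_i}$. For large $d$ the two mappings therefore coincide near $q$. By induction the two runs receive the same answers. ∎

A polynomial $P(t_1,\dots,t_m)$ is *multi-affine* if it has degree at most one in each variable. Write $P^{\rm d}(t)=P(t,\dots,t)$.

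**Lemma 3.3.** Define $\omega_1>0$ by $\cosh\omega_1=(|t_-|+|t_+|)/|t_+-t_-|$, and let $\omega>\omega_1$. There is a probability measure $\nu$ on $\mathcal I$, with infinite support, that has the following property. If $P$ is multi-affine and
$$P(0)=1,\qquad |P|\le K\text{ on }\Sigma,\qquad \|P^{\rm d}\|_{L^2(\nu)}\le\theta,\tag{3.3}$$
then $K\ge\theta^{1-\omega/\omega_1}(\cosh\omega)^{-m}$.

*Proof.* Define $u(t)\ge0$ by
$$\cosh u(t)=\frac{|t-t_-|+|t-t_+|}{|t_+-t_-|}.$$
This is the Green function of $\mathbb C\setminus\mathcal I$. It is continuous, harmonic off $\mathcal I$, and zero on $\mathcal I$. Linear interpolation at $t_\pm$ in each variable gives
$$|P^{\rm d}(t)|\le K\cosh^m u(t).$$

Consider the harmonic measure of the domain $\{0<u<\omega\}$ at $0$. Since $u(0)=\omega_1$, it gives mass $\omega_1/\omega$ to the outer ellipse. Let $\nu$ be its normalized restriction to $\mathcal I$, which has no atoms. Subharmonicity of $\log|P^{\rm d}|$ and Jensen's inequality yield
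$$0\le\Big(1-\frac{\omega_1}{\omega}\Big)\log\theta+\frac{\omega_1}{\omega}\big(\log K+m\log\cosh\omega\big).\qquad∎$$

### 3.2. The optimal contraction factor

**Theorem 3.1.** For either class, if $(K,\theta)$ is attainable in $m$ rounds, then
$$K\ge\theta^{\,1-\omega/\omega_0}(\cosh\omega)^{-m}\qquad\text{for every }\omega\ge\omega_0.\tag{3.4}$$
In particular:

**(i)** $K\ge\rho^m$. The pair $(\rho^m,\rho^m)$ is attained by $m$ gradient steps.

**(ii)** If $\ell=\log(1/\theta)\ge m\omega_0^2$, then
$$\log K\ge\frac{\ell^2}{2m\omega_0^2}-\ell .$$

**Proof.** We extract from the scheme a polynomial satisfying (3.3). We first show how to join two copies of a field.

For a linear map $\Lambda:E\to Y$ and $\delta>0$, define a rotation $Q$ of $E\oplus Y$ by
$$Q=e^{\delta\mathcal J},\qquad \mathcal J(z,y)=(-\Lambda^*y,\Lambda z).$$
Put $N_1=QN_0Q^{-1}$, with scalar $f_1=f_0\circ Q^{-1}$.

**Lemma 3.4.** Let $N$ be $\eta$-tame. Suppose that each $z\in Z$ satisfies at least one of the following:

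(a) $N$ lives on $\ker\Lambda$ near $z$;

(b) $\|\Lambda N(z)-B\Lambda z\|<\eta\|\Lambda z\|$ for some $B\in\mathcal B$ on $Y$.

Then for all small $\delta$ there is a $5\eta$-tame field $\widehat N$ that equals $N_0$ near $Z$ and $N_1$ near $QZ$.

*Proof.* Let $Z'\subset Z$ be the compact set where (a) fails. Condition (b) is open in $z$ and convex in $B$. A partition of unity therefore gives a smooth choice of $B$ on an open set $O\supset Z'$.

On $O$ write $v=\Lambda z\ne0$, $\hat v=v/\|v\|$ and $e=\Lambda N(z)-Bv$. Add to $B$ the symmetric operator
$$\big(e\otimes\hat v+\hat v\otimes e-\langle e,\hat v\rangle\hat v\otimes\hat v\big)/\|v\|.$$
The resulting smooth family $B(z)$ satisfies
$$B(z)v=\Lambda N(z),\qquad \operatorname{dist}(B(z),\mathcal B)\le3\eta.$$
Choose a smooth $\alpha:E\to[0,1]$ that has compact support in $O$ and equals $1$ near $Z'$.

Write points of $E\oplus Y$ as $(z,\delta y)$. Take $\chi$ from Lemma 3.1, with a parameter to be chosen small. Choose $r,R$ so that, for $z\in\operatorname{supp}\alpha$, the closed balls of radius $\Gamma r$ about $0$ and $v$ are disjoint and lie in $\{\|y\|<R\}$. Put
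$$\gamma_2=\chi(\|y-v\|/r),\qquad \gamma_1=\chi(\|y\|/R)-\chi(\|y\|/r)-\gamma_2\in[0,1].$$
Let $N_B$ be the field $(0,\delta B(z)y)$ for $\mathcal M$, and the gradient of $\frac12\delta^2\langle B(z)y,y\rangle$ for $\mathcal P$. Define
$$\widehat N=N_0+(\alpha\gamma_1)\bullet N_B+(\alpha\gamma_2)\bullet(N_1-N_0).$$

Near $Z$ the variable $y$ is close to $0$, so $\widehat N=N_0$ there.

On $QZ$ we have $y=v+O(\delta^2)$. Hence, near $QZ$,
$$\widehat N-N_1=(1-\alpha)\bullet(N_0-N_1).$$
The rotation $Q$ fixes $\ker\Lambda$ pointwise, so it leaves invariant every field that lives on $\ker\Lambda$. Condition (a) holds on the compact set $Z\cap\operatorname{supp}(1-\alpha)$. For small $\delta$, therefore, $N_1=N_0$ on a fixed neighbourhood of this set. Thus $\widehat N=N_1$ near $QZ$.

It remains to check tameness. The $E$-component of $Q^{-1}(z,\delta y)$ is
$$z+\delta^2\Lambda^*(y-\tfrac12v)+O(\delta^4).$$
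Consequently, uniformly with derivatives in $(z,y)$ on compact subsets of $O\times Y$,
$$N_1-N_0=\big(O(\delta^2),\ \delta B(z)v+O(\delta^3)\big),$$
and for $\mathcal P$,
$$f_1-f_0=\delta^2\langle B(z)v,\,y-\tfrac12v\rangle+O(\delta^4).$$
For symmetric $B$ we have $\frac12\langle By,y\rangle-\langle Bv,y-\frac12v\rangle=\frac12\langle B(y-v),y-v\rangle$. In both cases, then,
$$\widehat N-N_0=\big(O(\delta^2),\ \delta\alpha(z)h(z,y)+O(\delta^3)\big),$$
where, as a field in $y$,
$$h=\big(\chi(\|y\|/R)-\chi(\|y\|/r)\big)\bullet By-\gamma_2\bullet B(y-v).$$
For $\mathcal P$, the field $B(y-v)$ here has scalar $\frac12\langle B(y-v),y-v\rangle$.

By Lemma 3.1 we can choose $\chi$ so that $\|D_yh-\gamma_1B\|\le\eta$. Differentiation with respect to $(z,\delta y)$ now gives
$$D\widehat N=DN(z)\oplus\alpha D_yh+O(\delta).$$
This is within $5\eta$ of $\mathcal B$ for small $\delta$. The field and its scalar differ from those of $N_0$ by $O(\delta)$. ∎

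Next we make a linear chain flat in its unexplored directions. Given a small $\eta$, take $\chi,\Gamma$ from Lemma 3.1 and put $r=\eta/\Gamma$. For real $u$ define
$$[u]=u\big(1-\chi_0(2|u|/r)\big).$$
Then $[u]=0$ near $0$, $|[u]|\le|u|$ and $|[u]-u|\le r$. Both $[u]'$ and $([u]^2)''$ are bounded by an absolute constant. On vectors the bracket acts coordinatewise, in a specified orthonormal basis. From now on, constants in $O(\cdot)$ are independent of $\eta$.

**Lemma 3.5.** Let $S$ have orthonormal basis $e_1,\dots,e_n$, and put $S_k=\operatorname{span}(e_1,\dots,e_k)$, $S_0=\{0\}$. Let $B\in\mathcal B$ be tridiagonal and let $b\in S_1$. Put $\gamma(s)=\chi(\eta\|[s]\|)$. There is a field $N^S$, compactly supported together with its scalar and adapted to $(S_k)$, such that
$$\operatorname{dist}(DN^S,\mathcal B)=O(\eta),\qquad N^S(s)=\gamma(s)(Bs+b)+O\big(\eta(1+\|s\|)\big).$$

*Proof.* Let $\Pi_k$ be the orthogonal projection onto $S_k$. The operator $B_k=\Pi_kB\Pi_k-\Pi_{k-1}B\Pi_{k-1}$ involves only the coordinates $k-1$ and $k$. Put $\gamma_1=1$, and for $k\ge2$ put
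$$\psi_k^2=\sum_{j\ge k-1}[s_j]^2,\qquad\gamma_k=1-\chi(\psi_k/r).$$
Define
$$N^S=\gamma\bullet\Big(b+\sum_{k=1}^n\gamma_k\bullet B_ks\Big).$$

We have $\|B_ks\|=O(\psi_k+r)$ and $|\langle B_ks,s\rangle|=O((\psi_k+r)^2)$. So Lemma 3.1 applies to each inner cutoff. It also applies to the outer one, with $\psi=\|[s]\|$ and radius $1/\eta$.

The numbers $\gamma_k$ are nonincreasing in $k$. Hence $\sum\gamma_kB_k$ is a convex combination of the compressions $\Pi_kB\Pi_k$. Moreover $(1-\gamma_k)B_ks=O(\Gamma r)=O(\eta)$. This proves both estimates.

Near $S_i$, all cutoffs depend only on $s_1,\dots,s_i$, and $\gamma_k=0$ for $k\ge i+2$. This proves adaptedness. ∎

Let $Y$ be the space of real multi-affine polynomials in $t_1,\dots,t_m$. Fix $\Delta\in(0,1)$. For $\sigma\in\Sigma$, define a Euclidean norm on $Y$ by
$$\|P\|_\sigma^2=|P(\sigma)|^2+\Delta\sum_{\sigma'\in\Sigma}|P(\sigma')|^2 .$$
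Let $A_kP\in Y$ be $t_kP$ reduced modulo the real polynomial $(t_k-t_-)(t_k-t_+)$. On $\Sigma$, the operator $A_k$ multiplies values by $t_k$. Hence $A_k-\lambda I\in\mathcal B$ for each of these norms.

**Lemma 3.6.** Let $\nu$ be as in Lemma 3.3. There are a Euclidean space $E$, subspaces $V_0\subset\dots\subset V_m$, an adapted field $N$, a point $z_0\in V_0$ and a linear map $\Lambda:E\to Y$ with $\Lambda z_0=1$, such that:

(i) The hypotheses of Lemma 3.4 hold with tolerance $\eta_0/5$, for each norm $\|\cdot\|_\sigma$.

(ii) Let $z^*$ be the zero of $G_{\rm id}[N]$ in $E$. If $\xi\in V_m$ and $\|\xi-z^*\|\le\theta\|z_0-z^*\|$, then $P=\Lambda\xi$ satisfies
$$|P(0)-1|\le c\Delta,\qquad\|P^{\rm d}\|_{L^2(\nu)}\le\theta+c\Delta,$$
where $c$ depends only on $\theta$ and $\kappa$.

*Proof.* The field has three parts. The first keeps the scheme from discarding its starting point. The second is a linear problem that tests accuracy. The third keeps the dependence on the variables $t_k$ multi-affine.

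*The spaces.* On $\mathcal I$ we have $|1-\beta t/L^2|^2\le1-\kappa^{-2}$. Choose $n>m$ so that
$$s^\circ=(1-\beta t/L^2)^{n-1}-1$$
satisfies $\|1+s^\circ\|_{L^2(\nu)}\le\Delta$.

Let $S$ be the space of real polynomials in $t$ of degree at most $n$ that vanish at $0$, with the $L^2(\nu)$ norm. Its basis is obtained by orthonormalizing $t,\dots,t^n$. Let $B$ be the compression to $S$ of multiplication by $t-\lambda$. Then $B\in\mathcal B$ and $BS_k\subset S_{k+1}$ for $k<n$. Also $B$ is skew for $\mathcal M$ and symmetric for $\mathcal P$, so it is tridiagonal. Apply Lemma 3.5 with $b=t$.

Let $Y_i\subset Y$ consist of the polynomials in $t_1,\dots,t_i$. Let $\mathcal L$ be the linear map with $\mathcal L1=1$ and $\mathcal Lt^k=t_1\cdots t_k$ for $k\le m$. Put
$$W=\{P\in Y:P^{\rm d}=0\},\qquad W_i=W\cap Y_i,\qquad \mathcal RP=P-\mathcal LP^{\rm d}.$$
Then $\mathcal RY_i\subset W_i$. Fix one Euclidean norm on $Y$, and an orthonormal basis of $W$ that contains a basis of each $W_i$.

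For $P\in Y$, let $P_{<k}$ be obtained by setting $t_j=0$ for $j\ge k$. For $1\le k\le m$ put
$$c_k=\chi_0(\|P-P_{<k}\|/\eta),\qquad \pi_k(P)=c_k\prod_{j<k}(1-c_j),$$
and define
$$\Phi(P)=\sum_{k=1}^m\pi_k(P)\,(t_k-\lambda)P_{<k}.$$
If $P\in Y_i$ with $i<m$, then $c_{i+1}=1$. The weights $\pi_k(P)$ then sum to $1$ and vanish for $k>i+1$. Also $\pi_k(P)\ne0$ forces $\|P-P_{<k}\|\le2\eta$. Hence, for such $P$,
$$\Phi(P)\in Y_{i+1},\quad \Phi(P)=\sum_k\pi_k(P)(A_k-\lambda)P+O(\eta),\quad \Phi(P)^{\rm d}=(t-\lambda)P^{\rm d}+O(\eta).\tag{3.5}$$

*The field.* Put $J=m+1$ and $E=\mathbb R^J\oplus S\oplus W^J$. Write its points as
$$z=(\alpha_1a_1,\dots,\alpha_Ja_J;\ \varepsilon s;\ \varepsilon_1w_1,\dots,\varepsilon_Jw_J),$$
with positive weights $\alpha_p,\varepsilon,\varepsilon_p$ chosen below. Define $V_i$ by the conditions
$$a_{i+1}=\dots=a_J,\qquad s\in S_i,\qquad w_1,\dots,w_J\in W_i,\qquad w_{i+1}=\dots=w_J.$$
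Let $z_0$ have all $a_p=1$, $s=0$ and all $w_p=0$. Put
$$\Lambda z=a_J+\mathcal L\Pi_ms+w_J.$$

With $a_0=1$ and $w_0=0$, define
$$\tilde a_p=1+\sum_{k=1}^p[a_k-a_{k-1}],\qquad \tilde w_p=\sum_{k=1}^p[w_k-w_{k-1}],\qquad \tilde v_p=1+\mathcal L\Pi_m[s]+\tilde w_p.$$
Thus $\tilde a_p=a_p+O(\eta)$ and $\tilde w_p=w_p+O(\eta)$ everywhere. Let $g(a)=\chi_0(|a-1|/\eta)$ and
$$n_p=g(\tilde a_m)\,\gamma(s)\,\mathcal R\Phi(\tilde v_{p-1}).$$
Finally, with gradients taken in $z$, set
$$N=-\lambda\nabla\sum_{p=1}^J\alpha_p^2\,g(\tilde a_{p-1})a_p\;+\;g(\tilde a_m)\bullet\big(\varepsilon N^S(s)\big)\;+\;\nabla\sum_{p=1}^J\varepsilon_p^2\langle n_p,w_p\rangle.\tag{3.6}$$
The scalar of $\varepsilon N^S(s)$ is $\varepsilon^2$ times the scalar of $N^S$.

*Choice of weights.* Choose $\alpha_1,\dots,\alpha_J,\varepsilon,\varepsilon_1,\dots,\varepsilon_J$ in this order. As a function of $z$, each summand in the two sums of (3.6) is its own weight times a smooth function involving only earlier weights. It can therefore be made arbitrarily small in $C^2$ on $\|z\|\le2$.

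Since $N^S$ has compact support, the middle term and its scalar tend to $0$ uniformly as $\varepsilon\to0$. Its Jacobian differs from $0\oplus g(\tilde a_m)DN^S\oplus0$ by a uniformly vanishing amount.

We can thus arrange that $N$ is $O(\eta)$-tame, that $\alpha_p\le\eta$ and $\varepsilon\le\eta\alpha_J$, and that the last term of (3.6) has norm at most $\eta\varepsilon$ on $\|z\|\le2$.

*Adaptedness.* Near $V_i$, with $i<m$, the brackets $[a_k-a_{k-1}]$ and $[w_k-w_{k-1}]$ vanish for $k\ge i+2$. Hence $\tilde a_p$ and $\tilde v_p$ do not depend on $p$ for $p\ge i+1$. Also every $\tilde v_p$ lies in $Y_i$.

These quantities and $\gamma(s)$ depend only on $a_1,\dots,a_{i+1}$, on $\Pi_is$, and on the $W_i$-components of $w_1,\dots,w_{i+1}$. The corresponding coordinate directions lie in $V_{i+1}$. By (3.5), each sum in (3.6) therefore has the form $\langle b(z),z\rangle$, where $b(z)\in V_{i+1}$ depends only on $\Pi_{V_{i+1}}z$. Together with Lemma 3.5, this shows that $N$ is adapted.

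*Proof of (i).* Let $z\in Z$. Then $a_m=a_J$, $w_m=w_J$ and $s\in S_{m-1}$.

*Case 1: $|a_J|\le\frac12$.* For small $\eta$, the factor $g(\tilde a_m)$ vanishes near $z$. There $N$ is the gradient of a function of $a_1,\dots,a_m$ alone. These coordinate directions lie in $\ker\Lambda$, so (a) holds.

*Case 2: $|a_J|>\frac12$.* Put $v=\Lambda z$, $g=g(\tilde a_m)$ and $\gamma=\gamma(s)$. Since $v^{\rm d}=a_J+s$, we have $1+\|s\|=O(\|v\|)$.

The variables $a_J$ and $w_J$ each occur in only one summand of (3.6), and they occur linearly. Using Lemma 3.5 and the bound on the last term of (3.6), we get
$$\Lambda N(z)=g\Big(-\lambda+\gamma\,\mathcal L(Bs+t)+\gamma\,\mathcal R\Phi(\tilde v_m)\Big)+O(\eta\|v\|).$$
If $g\ne0$, then $\tilde v_m=v+O(\eta)$, and (3.5) gives
$$\Phi(\tilde v_m)^{\rm d}=(t-\lambda)(1+s)+O(\eta)=-\lambda+Bs+t+O(\eta).$$
Also $1-\gamma\le\eta\|s\|$. Hence, whether or not $g$ vanishes,
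$$\Lambda N(z)=g\gamma\,\Phi(\tilde v_m)+O(\eta\|v\|)=g\gamma\sum_k\pi_k(\tilde v_m)(A_k-\lambda)v+O(\eta\|v\|).$$
The operator applied to $v$ lies in $\mathcal B$ for every norm $\|\cdot\|_\sigma$. These finitely many norms were fixed before $\eta$. So (b) and the required tameness hold when $\eta$ is small.

*Proof of (ii).* Let $z^\circ$ have all $a_p=1$, $s=s^\circ$ and all $w_p=0$. For small $\eta$ we have $\|z^\circ\|<1$ and $\gamma(s^\circ)=1$.

Since $g=1$ near $1$, the $\mathbb R^J$-component of $\lambda z^\circ+N(z^\circ)$ is zero. The remaining part is $\varepsilon t(1+s^\circ)+O(\eta\varepsilon)$. Strong monotonicity gives $\|z^*-z^\circ\|\le2\kappa\varepsilon\Delta$ for small $\eta$.

As $\|z_0-z^\circ\|\le\varepsilon(1+\Delta)$, we obtain $\|\xi-z^\circ\|\le\varepsilon(\theta+c_1\Delta)$, with $c_1$ depending only on $\theta,\kappa$. The coordinates of $\xi$ therefore satisfy
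$$|a_J-1|\le\eta(\theta+c_1),\qquad\|s-s^\circ\|\le\theta+c_1\Delta.$$
Since $P(0)=a_J$ and $P^{\rm d}=a_J+s$, taking $\eta\le\Delta$ proves (ii). ∎

We now complete the proof of the theorem. Fix $\omega>\omega_0$. Choose $\beta',L'$ so close to $\beta,L$ that $\omega_1<\omega$, and take the objects of Lemmas 3.3 and 3.6.

Both classes are invariant under the dilations $G\mapsto RG(\cdot/R)$. Conjugating the $d$-th scheme by a dilation, we may assume that $c_0\le1/d$.

*Accuracy.* Apply (3.2) to $G_U[N]$, whose zero is $Uz^*$. By Lemma 3.2, the outputs $T^\circ$ are bounded in probability as $d\to\infty$. Along a subsequence, $\Pi_{V_m}U^*T^\circ$ converges in law to a random vector $\xi\in V_m$. Its law does not depend on the space adjoined to $E$. Lemma 3.2 and Fatou's lemma give
$$\mathbb E\|\xi-z^*\|\le\theta\|z_0-z^*\|.\tag{3.7}$$

*Stability.* Give $Y$ the norm $\|\cdot\|_\sigma$, and take $\widehat N$ from Lemma 3.4 for a small $\delta$. The mapping $G=G_U[\widehat N]$ belongs to the class. Run the scheme on it from
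$$x=Uz_0\qquad\text{and}\qquad x'=UQz_0.$$
By Lemma 3.2, $U^*T_Gx\to\xi$ in law.

We also have $G=G_{UQ}[Q^{-1}\widehat NQ]$. Here $UQ$ is again uniformly distributed, and $Q^{-1}\widehat NQ=N_0$ near $Z$. Lemma 3.2 therefore gives $U^*T_Gx'\to Q\xi$ in law.

For each $U$, the function $q\mapsto\min\{\|\Pi_YU^*q\|,1\}$ is bounded and $1$-Lipschitz. Apply (3.1) to it, average over $U$, and let $d\to\infty$. Since $\Pi_Y\xi=0$, we get
$$\mathbb E\min\{\|\Pi_YQ\xi\|_\sigma,1\}\le K\|Qz_0-z_0\|.$$
Divide by $\delta$ and let $\delta\to0$. Fatou's lemma yields
$$\mathbb E\|\Lambda\xi\|_\sigma\le K\|\Lambda z_0\|_\sigma=K\sqrt{1+2^m\Delta}.\tag{3.8}$$

*The polynomial.* Put $P=\Lambda\mathbb E\xi$. By (3.8), $|P|\le K\sqrt{1+2^m\Delta}$ on $\Sigma$. By (3.7), Lemma 3.6(ii) applies to $\mathbb E\xi$.

As $\Delta\to0$ these polynomials stay bounded, and any limit point satisfies (3.3). Lemma 3.3 gives (3.4) with $\omega_1$ in place of $\omega_0$. Letting $(\beta',L')\to(\beta,L)$ proves (3.4) for $\omega>\omega_0$. Continuity covers $\omega=\omega_0$.

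The choice $\omega=\omega_0$ gives $K\ge\rho^m$. Conversely, the classical step $I-\tau G$ fixes $x^*$ and is $\rho$-Lipschitz, with $\tau=\beta/L^2$ on $\mathcal M$ and $\tau=2/(L+\beta)$ on $\mathcal P$. This proves (i).

For (ii), take $\omega=\ell/(m\omega_0)$ and use $\log\cosh\omega\le\omega^2/2$. ∎

The step $P_C(I-\tau G)$ is also $\rho$-Lipschitz. So the factor $\rho^m$ is attained for every constraint set $C$.

### 3.3. Consequences and sharpness

**Corollary 3.1.** Consider an algorithm for $BVI(C,G,F)$ on an infinite-dimensional space, with arbitrary memory and randomization, that uses one round of Algorithm 1 per iteration. Suppose that for $C=H$, $F=0$ and every smooth $G\in\mathcal M$ it stays at the solution when started there, and that
$$W_1(x^k,x'^k)\le c\,r^k\|x^0-x'^0\|\qquad\text{for all }k,$$
with $c,r$ independent of $G$ and the starting points. Then $r\ge\sqrt{1-\kappa^{-2}}$.

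*Proof.* Theorem 3.1(i) gives $cr^k\ge\rho^k$ for all $k$. ∎

**Corollary 3.2.** Consider an $m$-round scheme on an infinite-dimensional space.

(i) Suppose that (3.1) and $\mathbb E\|G(T_Gx)\|\le\epsilon L\|x-x^*\|$ hold for all smooth, strongly monotone, $L$-Lipschitz $G$. If $36m\epsilon^2\le1$, then
$$K\ge\exp\Big(\frac1{18m\epsilon^2}-1\Big).$$

(ii) Suppose that (3.1) and $\mathbb E\varphi(T_Gx)-\min\varphi\le\epsilon L\|x-x^*\|^2$ hold for all smooth, strongly convex $\varphi$ with $L$-Lipschitz gradient $G$. If $72m\epsilon\le1$, then
$$K\ge\exp\Big(\frac1{144m\epsilon}-1\Big).$$

*Proof.* In (i) restrict to $\beta=e\epsilon L$, which gives $\theta=1/e$ and $\omega_0^2\le9\epsilon^2$. In (ii) restrict to $\beta=2e^2\epsilon L$, which gives $\theta=1/e$ and $\omega_0^2\le72\epsilon$. Now apply Theorem 3.1(ii). ∎

In particular, the accelerated rates $\epsilon=O(1/m)$ in (i) and $\epsilon=O(1/m^2)$ in (ii) force $K$ to grow exponentially in $m$.

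The constant $c_0$ in (3.2) lets the theorem cover Markov chain samplers. It bounds their coarse Ricci curvature in the sense of Ollivier [13].

**Corollary 3.3.** Fix $m$, $M$ and $K<((\kappa-1)/(\kappa+1))^m$. For all large $d$, no $m$-round scheme on $\mathbb R^d$ both satisfies (3.1) and preserves the law $\pi\propto e^{-\varphi}$ for every smooth $\nabla\varphi\in\mathcal P$.

*Proof.* Integration by parts gives $\int\|x-x^*\|^2\,d\pi\le d/\beta$. Invariance and (3.1) then give $\mathbb E\|T_Gx^*-x^*\|\le(1+K)\sqrt{d/\beta}$. So (3.2) holds with $\theta=K$, and Theorem 3.1(i) applies. ∎

The last result shows that Theorem 3.1(ii) has the right order for $\mathcal M$, and that high dimension is needed.

**Proposition 3.1.** Consider the class $\mathcal M$, and let $m$ be even.

(i) If $16\kappa\ell\le m\le\kappa^2\ell/5$, the infimum of $\log K$ over attainable pairs $(K,e^{-\ell})$ lies between $\kappa^2\ell^2/(5m)$ and $96\kappa^2\ell^2/m$.

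(ii) On $\mathbb R^d$ there is a randomized scheme that uses $m+1$ values of $G$, fixes $x^*$, and satisfies (3.1) with $K=4d(\kappa+1)e^{-m/(16\kappa)}$.

*Proof.* Let $Tx=x-hG(x-hG(x))$ with $0<hL\le\frac12$. For two starting points, let $u=x-x'$. Let $a$ and $b$ be the differences of $hG$ at the first and second evaluation points. Then
$$\|Tx-Tx'\|^2=\|u\|^2-2\langle b,u-a\rangle+\|b-a\|^2-\|a\|^2.$$
We have $\langle b,u-a\rangle\ge0$, $\|a\|\le hL\|u\|$ and $\|b\|\le\frac32hL\|u\|$. So $T$ is $e^{3h^2L^2}$-Lipschitz.

If $x'=x^*$, then $\|b-a\|\le\frac12\|a\|$, and
$$\|Tx-x^*\|^2\le\|u\|^2-2h\beta\|u-a\|^2-\tfrac34\|a\|^2\le(1-h\beta/2)\|u\|^2.$$
Taking $m/2$ steps with $h=8\ell/(\beta m)$ gives the upper bound in (i). The lower bound follows from Theorem 3.1(ii), because $\omega_0\le1.1/\kappa$ in this range.

For (ii), let $r=\|G(x)\|/\beta$, so that $r\ge\|x-x^*\|$. Draw a uniform point of the ball of radius $r$ about $x$, and take $m/2$ steps from it with $h=1/(2L)$. The output is within $2re^{-m/(16\kappa)}$ of $x^*$.

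Let $x'\ne x$ have radius $r'\le r$. Since $r-r'\le\kappa\|x-x'\|$, the two balls contain a common ball of radius $r-(\kappa+1)\|x-x'\|$, whenever this number is positive. The two draws can thus be coupled to differ with probability at most $d(\kappa+1)\|x-x'\|/r$. When they differ, the outputs are at most $4re^{-m/(16\kappa)}$ apart. ∎

## 4. Conclusion

For strongly monotone Lipschitz variational inequalities, the best dimension-free contraction factor in $m$ rounds is exactly that of $m$ gradient steps. Randomization, boundedly many parallel queries and derivatives of all orders do not change it. The fast mappings used in bilevel projection methods therefore cannot be replaced by equally fast contractions built from such queries, and dimension-free acceleration forces exponential sensitivity to the starting point in the worst case.

The proof does not give a useful estimate of the dimension needed. By Proposition 3.1, halving distances in $\mathbb R^d$ takes only $O(\kappa\log(2\kappa d))$ evaluations. The cost can therefore reach order $\kappa^2$ only when $d$ is at least exponential in $\kappa$. The exact dependence on $d$ is left open.

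## References

[1] *Extended projection method to solve bilevel variational inequality problems* (in Vietnamese).

[2] A. Attia, T. Koren, Algorithmic instabilities of accelerated gradient descent, NeurIPS 2021, arXiv:2102.02167.

[3] A. Attia, T. Koren, Uniform stability for first-order empirical risk minimization, COLT 2022.

[4] P. Borwein, T. Erdélyi, G. Kós, Littlewood-type problems on [0,1], *Proc. London Math. Soc.* 79 (1999).

[5] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020).

[6] J. Diakonikolas, C. Guzmán, Lower bounds for parallel and randomized convex optimization, *J. Mach. Learn. Res.* 21 (2020).

[7] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity, AISTATS 2022, arXiv:2110.04261.

[8] C. Guille-Escuret, B. Goujaud, A. Ibrahim, I. Mitliagkas, Gradient descent is optimal under lower restricted secant inequality and upper error bound, NeurIPS 2022.

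[9] F. John, Rotation and strain, *Comm. Pure Appl. Math.* 14 (1961).

[10] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonom. Mat. Metody* 12 (1976).

[11] L. Lessard, P. Seiler, Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate, arXiv:1904.09046.

[12] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992).

[13] Y. Ollivier, Ricci curvature of Markov chains on metric spaces, *J. Funct. Anal.* 256 (2009).

[14] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[15] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.* 60 (1995).

[16] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS 2016.

[17] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.

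[18] E. H. Zarantonello, *Solving functional equations by contractive averaging*, MRC Report 160, University of Wisconsin, 1960.
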